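# A SHORT PROOF THAT COORDINATED DATA INJECTION STEERS THE DISTRIBUTED PROJECTED GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits a theorem of Wu, Wai, Scaglione, Nedić and Leshem: coordinated insiders can drive the distributed projected gradient method to any feasible target. The setting has bounded gradients, vanishing step size and attack noise, stochastic weights bounded below on edges and self-loops, and connectivity over bounded time windows. We give a short, self-contained proof. It picks a largest set of agents that are simultaneously almost farthest from the target, and shows that this set hears from no outsider for a whole window. No matrix product, multi-step error estimate or auxiliary convergence lemma is needed.

***Index Terms*—** Decentralized optimization, data injection attack, time varying graphs, maximum principle.

## 1. INTRODUCTION

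In the distributed projected gradient (DPG) method [1], each agent averages its neighbors' states and then takes a local projected gradient step. An insider that refuses to average can exploit algorithms of this kind [2, 3]. Wu et al. [4, Proposition 1] proved that, on suitably connected time varying graphs, attackers whose messages approach a common feasible point pull every trustworthy agent to that point. The detection methods in [4, 5] rest on this theorem.

The proof in [4] expands the recursion into products of matrices. It bounds their entries by the argument of [6, Lemma 2], deduces a perturbed contraction over long blocks, invokes a convergence lemma from [7], and then treats the times inside each block. The matrices can be avoided by following the spread of influence forward, one agent at a time, as in the classical agreement theorem [8, 9] and in leader tracking [10]. That route still has to carry weights and errors through many steps to reach a contraction.

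A second line of work argues qualitatively about the agents in extreme positions, as in Moreau [11]. The closest argument to ours that we know is by Bentaibi et al. [12, Lemmas 14 and 16, Theorem 4]. They construct a limit trajectory of unperturbed continuous time consensus and study its set of maximizers. They rely on the maximum being nonincreasing, which can fail for DPG because of the gradient steps and the noise.

This paper proves the theorem of [4] from a one-step inequality and one extremal choice. The idea of examining maximizers along a sequence of times comes from the second line of work. The opening reduction to an averaging inequality is as in [4], and unperturbed inequalities of this type are studied in [13]. Our contribution is the way these are combined: a monotone reference level removes the need to prove boundedness, and a largest set removes the need for a limit trajectory. Our hypotheses are those used in [4]. Two of them are implicit there, namely self-loops and the validity of the gradient bound where the gradient is evaluated. We state both, and show that the theorem is false if either is dropped.

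## 2. THE DPG METHOD

The agents $V=\{1,\dots,n\}$ seek to minimize $(1/n)\sum_i f_i$ over a closed convex set $\mathcal C\subseteq\mathbb R^d$. Neither convexity of $f_i$ nor boundedness of $\mathcal C$ is assumed. For $t\ge1$, an agent $i$ running DPG computes

$$
\begin{aligned}
\bar{\boldsymbol\theta}_i(t)&=\textstyle\sum_{j\in V}W_{ij}(t)\,\boldsymbol\theta_j(t),\\
\boldsymbol\theta_i(t+1)&=\mathcal P_{\mathcal C}\big(\bar{\boldsymbol\theta}_i(t)-\gamma(t)\nabla f_i(\bar{\boldsymbol\theta}_i(t))\big),
\end{aligned}\tag{1}
$$

where $\mathcal P_{\mathcal C}$ is the Euclidean projection and $\gamma(t)>0$ is the step size. We write $(i,j)\in E(t)$ when $i$ listens to $j$ at time $t$. The weights satisfy:

**H1.** *There is $\eta\in(0,1)$ such that $W_{ij}(t)\ge\eta$ whenever $(i,j)\in E(t)$. Each $E(t)$ contains the self-loops $(i,i)$.*

**H2.** *The weights are nonnegative, and $\sum_jW_{ij}(t)=1$ for all $i$ and $t$.*

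## 3. STEERING DPG BY A COORDINATED ATTACK

Split $V$ into a nonempty set $A$ of attackers and a nonempty set $N$ of trustworthy agents. The agents in $N$ follow (1), and the links among them are undirected. The attackers agree on a target $\boldsymbol x\in\mathcal C$ and send

$$
\boldsymbol\theta_j(t)=\boldsymbol x+\boldsymbol z_j(t),\qquad j\in A. \tag{2}
$$

**H3.** *Almost surely, $\boldsymbol z_j(t)\to\mathbf 0$ for every $j\in A$.*

**H4.** *There are integers $B_1,B_2$ such that, for every $t\ge1$: (a) the edges of $E(t+1)\cup\dots\cup E(t+B_1)$ with both ends in $N$ form a connected graph on $N$; (b) $E(t)\cup\dots\cup E(t+B_2-1)$ contains some $(i,j)$ with $i\in N$ and $j\in A$.*

Our H1–H4 correspond to H1, H3(a), H4 and H5 of [4].

**Proposition 1** (Wu et al. [4])**.** *Assume H1–H4 and $\gamma(t)\to0$. Suppose that, for some $M$, $\|\nabla f_i(\bar{\boldsymbol\theta}_i(t))\|\le M$ for all $i\in N$ and all large $t$. Then, almost surely,*

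$$
\lim_{t\to\infty}\ \max_{i\in N}\|\boldsymbol\theta_i(t)-\boldsymbol x\|=0. \tag{3}
$$

The complete proof is in Appendix 5.1. The intuition is that an average can be nearly maximal only if every term of weight at least $\eta$ is nearly maximal. A largest group of nearly worst agents therefore cannot have just listened to an outsider, since the group would have been larger one step earlier.

### 3.1. The Two Implicit Hypotheses

**Self-loops.** The statement in [4] does not mention self-loops. Its proof uses them through [6, Lemma 2], where the diagonal weights are at least $\eta$.

**Gradient bound.** In [4], both differentiability and the bound $M$ are stated on $\mathcal C$, and the proof applies them at $\bar{\boldsymbol\theta}_i(t)$. Proposition 1 asks for the bound only at these points. A bound on $\mathcal C$ suffices if the attackers' messages eventually lie in $\mathcal C$, because then so does $\bar{\boldsymbol\theta}_i(t)$. For arbitrary vanishing noise, a bound within some fixed positive distance of $\mathcal C$ suffices.

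Appendix 5.2 shows that (3) can fail without self-loops. It also shows that (3) can fail if gradients are evaluated outside $\mathcal C$ but bounded only on $\mathcal C$.

## 4. DISCUSSION AND CONCLUSIONS

The forward approach shows that the attackers' influence reaches every agent, and measures how much of it arrives. In [4] this takes $(n-1)B_1+B_2$ steps. The proof below needs only one edge leaving one set, in a single window of length $\max\{B_1,B_2\}$. Since limits are taken after each step, errors never have to be accumulated. The price is that we obtain no convergence rate. Proposition 1 asserts none, although one can be extracted from the estimates in [4].

The proof uses H4 only through its consequence (4) below, so it applies unchanged to directed graphs with that property. The detection and localization bounds of [4] are separate statistical results and are not treated here.

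## 5. APPENDIX

### 5.1. Proof of Proposition 1

Say that an edge $(i,j)$ *leaves* $S$ if $i\in S$ and $j\notin S$. Let $B=\max\{B_1,B_2\}$. For every nonempty $S\subseteq N$ and every $t\ge2$,

$$
\text{some edge of }E(t)\cup\dots\cup E(t+B-1)\text{ leaves }S. \tag{4}
$$

This follows from H4(a) if $S\ne N$, and from H4(b) if $S=N$.

**The one-step inequality.** Fix an outcome on which the noise vanishes. Put $e_j(t)=\|\boldsymbol\theta_j(t)-\boldsymbol x\|$ and $m(t)=\max_{j\in V}e_j(t)$. The projection is nonexpansive and fixes $\boldsymbol x$. So by H2, for $i\in N$ and large $t$,

$$
e_i(t+1)\le\sum_{\ell\in V}W_{i\ell}(t)\,e_\ell(t)+M\gamma(t). \tag{5}
$$

Suppose for a contradiction that $L:=\limsup_t m(t)>0$. Set $h(t)=L$ if $L$ is finite, and $h(t)=\max_{s\le t}m(s)$ otherwise. In both cases $h$ is nondecreasing, $h(t)\to L$, and

$$
\liminf_{t\to\infty}\big(h(t)-m(t)\big)=0. \tag{6}
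$$

(In the second case, $h\ge m$ with equality at infinitely many record times.)

By (6), the *gaps* $g_j(t):=h(t)-e_j(t)$ satisfy $g_j(t)\ge-o(1)$ as $t\to\infty$. Subtract (5) from $h(t+1)\ge h(t)$. For $i\in N$ and $(i,j)\in E(t)$, this gives

$$
g_i(t+1)\ \ge\ \sum_{\ell\in V}W_{i\ell}(t)\,g_\ell(t)-M\gamma(t)\ \ge\ \eta\,g_j(t)-o(1). \tag{7}
$$

The last step keeps weight $\eta$ on $g_j(t)$, as H1 allows, and uses $g_\ell(t)\ge-o(1)$ on the remaining weight $1-\eta$.

**The extremal choice.** Call $S\subseteq V$ *tight along* a sequence of times $t_k\to\infty$ if $g_i(t_k)\to0$ for every $i\in S$. By (6) and the finiteness of $V$, some singleton is tight along some sequence. Among all sets that are tight along some sequence, choose a largest one, $S$, with its sequence $(t_k)$. The gap of an attacker tends to $L>0$, so $\emptyset\ne S\subseteq N$.

Now apply (7) at $t=t_k-1$, recalling that all gaps are at least $-o(1)$.

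1. *$S$ is tight along $(t_k-1)$.* This is the case $j=i$ of (7).
2. *For all large $k$, no edge of $E(t_k-1)$ leaves $S$.* Otherwise, one fixed edge $(i,j)$ leaving $S$ would occur for infinitely many $k$. Along those $k$, (7) would give $g_j(t_k-1)\to0$. By item 1, the larger set $S\cup\{j\}$ would then be tight along that subsequence of $(t_k-1)$.

By item 1, the same reasoning applies to $S$ with $(t_k-1)$ in place of $(t_k)$. After $B$ applications we find that, for all large $k$, no edge of $E(t_k-B)\cup\dots\cup E(t_k-1)$ leaves $S$. This contradicts (4). Hence $L=0$, which proves (3). ∎

### 5.2. Examples for Section 3.1

These examples play no part in the proof. In both, $d=1$, $x=0$ and $\gamma(t)=1/t$.

**Without self-loops.** Take $N=\{1,2\}$, $A=\{3\}$, $\mathcal C=\mathbb R$, $f_i\equiv0$ and $\theta_3\equiv0$. Replace $(\theta_1,\theta_2)$, in cyclic order, by

$$
(\theta_1,\theta_3),\qquad(\theta_2,\theta_1),\qquad(\theta_3,\theta_2),\qquad(\theta_2,\theta_1),
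$$

and let $E(t)$ consist of the pairs with nonzero weight. Every hypothesis holds, with $B_1=B_2=2$, except the presence of all self-loops. Starting from $(1,0)$, the state is always $(1,0)$ or $(0,1)$, so (3) fails.

**With the gradient bounded only on $\mathcal C$.** Take $N=\{1\}$, $A=\{2\}$, $W_{11}=W_{12}=1/2$, $\mathcal C=[0,1]$ and $\theta_1(1)=1$. Let $f_1(y)=y^2\sin(y^{-2})$ for $y<0$, and $f_1(y)=0$ for $y\ge0$. Then $f_1$ is differentiable and $f_1'=0$ on $\mathcal C$, but $f_1'$ is unbounded below on every interval $(-1/k,0)$.

In stage $k=1,2,\dots$, the attacker sends $0$, which halves $\theta_1$ at each step, until $\theta_1(t)<1/k$. It then picks $y\in(-1/k,0)$ with $y-\gamma(t)f_1'(y)\ge1$ and sends $2y-\theta_1(t)$. This gives $\bar\theta_1(t)=y$ and $\theta_1(t+1)=1$, and the stage ends. All messages in stage $k$ have magnitude below $3/k$, so H3 holds. Yet $\theta_1(t)=1$ infinitely often.
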